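# Necessary and sufficient conditions for nonmonotonic dose response in mass-action activation-inhibition networks, with an application to T-cell activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonmonotonic ("biphasic") dose response is commonly read as evidence for an incoherent feedforward loop (IFFL). Yu and Sontag showed that feedback can produce one as well, and gave necessary conditions on the graph. We give conditions that are necessary and sufficient for mass-action activation-inhibition networks, the class in which the question was first posed. The second mechanism is a *push-pull loop*, in which a species sustains itself through both an activator and an inhibitor. A prescribed output can be biphasic along some branch of steady states, stable or not, exactly when there is an IFFL from input to output, or an upstream push-pull loop that misses an input-output path. We also characterize the networks in which at least one species can have a stable biphasic response, and show that stability can then be made global. Finally, we prove that every network in the class is approximated by an IFFL-free network of proportional size. The approximation covers time courses over bounded intervals, for inputs of bounded size and slope, and globally stable dose responses over bounded ranges.

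## I. Introduction and background

Many cellular responses first rise and then fall as a stimulus increases. Lever et al. [1] measured such curves for T-cells, and used them to infer the architecture of the signaling pathway. Their candidate models consist of a kinetic proofreading chain followed by species that activate or inhibit one another under mass-action kinetics. Every candidate that fit the data contained an incoherent feedforward loop (IFFL), a familiar source of biphasic behavior [2]. This suggested that an IFFL is necessary.

Sontag [3] gave a counterexample among general ODE systems. Yu and Sontag [4] then proved that a stable biphasic response requires either an IFFL, or both a positive feedback loop (PFBL) and a negative feedback loop (NFBL). In [5] they allowed the input to enter arbitrarily, and gave a biphasic example without IFFLs for the signaling model itself. These results leave two questions. Which signaling networks can actually be biphasic? And could richer input-output data establish the presence of an IFFL after all?

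We study both questions for mass-action activation-inhibition networks. In this class an ordinary PFBL is too weak to matter, and its role is taken by a pair of PFBLs that we call a *push-pull loop* (PPL). The main equivalences are as follows, where "can be" means for some choice of parameters.

$$
\begin{aligned}
\text{species } j \text{ can be biphasic} &\iff \text{IFFL}^{(a)} \text{ or PPL}^{(b)},\\
\text{some species can be stable biphasic} &\iff \text{IFFL}^{(c)} \text{ or PPL feeding a NFBL}^{(d)}.
\end{aligned}
$$

Here (a) runs from the input to $j$, (b) reaches $j$ and is disjoint from some path from the input to $j$, (c) runs from the input to any species, and (d) is made precise in Definition III.5. The first line does not require stability. The second holds both for linear stability and for global stability. For a *prescribed* output with stability, we obtain an exact criterion under an additional hypothesis on the graph (Theorem III.7).

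The answer to the second question is negative. Adding at most six species per node removes every IFFL from a network, while changing its input-output behavior on bounded ranges as little as desired (Theorem IV.1). In particular, IFFL-free networks approximate every positive continuous dose response on a compact interval. For the T-cell model, we find that an IFFL is necessary with up to three downstream species, and that this bound is sharp.

Several ingredients have precedents. It is known that positive feedback needs ultrasensitivity to give bistability [6], and that regulating two opposing enzymes can provide it [7]. The PPL is a graph-theoretic form of that motif. Related gain bounds appear in [8]. Reversal of a response by an unstable subnetwork held in check by inhibition is the paradoxical effect of [9], and subnetworks that avoid input-output paths are central in [10]. For computing with steady states of reactions, see [11].

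### A. Notations

- $[n]=\{1,\dots,n\}$, and $\hat w=[n]\setminus\{w\}$.
- $k\to i$ is a positive (activating) edge, and $k\dashv i$ is a negative (inhibiting) edge.
- A path has no repeated node. Its sign is the product of its edge signs, and $P[k,l]$ is its segment from $k$ to $l$.
- An IFFL from $k$ to $l$ is a pair of oppositely signed paths from $k$ to $l$. A graph is **IFFL-free** if it has no IFFL between any two nodes.
- For $\gamma\subseteq[n]$, $G(\gamma)$ is the induced subgraph and $M(\gamma)$ is the principal submatrix.

## II. Sensitivity matrix of an activation-inhibition network

In this section we determine which linearizations mass-action kinetics allows, and when their principal minors can vanish.

### A. Graph and matrix of a network

Let $G$ be a signed digraph on the input node $0$ and the species $1,\dots,n$. It has no self-loops, no edges into $0$, and at most one edge from any node to any other. Every species is reachable from $0$. Given an output $j$, an **I/O path** is a path from $0$ to $j$. With dose $x_0=u\ge0$, the dynamics are those of [1], [4]:

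$$
\dot x_i=A_i\,(T_i-x_i)-B_i\,x_i,\qquad A_i=a_i+\sum_{k\to i}\kappa_{ik}x_k,\qquad B_i=b_i+\sum_{k\dashv i}\kappa_{ik}x_k. \tag{1}
$$

The parameters $a_i,b_i,\kappa_{ik},T_i$ are positive. The vector field points into the box $\prod_i[0,T_i]$, which is the state space. Steady states solve $x_i=\Phi_i:=T_iA_i/(A_i+B_i)$.

Call a matrix $M=(m_{ik})$, with $1\le i\le n$ and $0\le k\le n$, **admissible** if $m_{ik}$ has the sign of the edge $(k,i)$, vanishes when there is no such edge, and

$$
\sum_{k\to i}m_{ik}<1,\qquad \sum_{k\dashv i}|m_{ik}|<1\qquad\text{for every } i.
$$

Write $\Delta[\gamma]=\det(I-M(\gamma))$, with $\Delta[\emptyset]=1$, and write $\Delta$ for the full determinant, where $\gamma=[n]$.

The **sensitivity matrix** $m_{ik}=\partial\log\Phi_i/\partial\log x_k$ is admissible whenever $x$ and $u$ are positive. Indeed, its entries are $\kappa_{ik}x_k/A_i$ or $-\kappa_{ik}x_k/B_i$, multiplied by $B_i/(A_i+B_i)$. At a steady state, the Jacobian matrix is similar to $D(M([n])-I)$, where $D$ is diagonal with entries $d_i=A_i+B_i$. If $\Delta\ne0$, then $\xi_i=d\log x_i^*/d\log u$ is the unique solution with $\xi_0=1$ of

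$$
\xi_i=\sum_{k=0}^n m_{ik}\xi_k,\qquad i\in[n]. \tag{2}
$$

Cramer's rule and the path expansion of a cofactor [12] give

$$
\Delta\,\xi_j=\sum_P m(P)\,\Delta\big[[n]\setminus P\big], \tag{3}
$$

where $P$ ranges over the paths from $0$ to $j$, and $m(P)$ is the product of the entries along $P$.

**Lemma II.1.** *Let $M$ be admissible. Choose $d_i>0$, and choose $c_i>0$ such that row $i$ remains admissible when multiplied by $1+c_i$. Put*

$$
y_k=x_k-1,\qquad \alpha_i(y)=\sum_{k\to i}m_{ik}y_k,\qquad \beta_i(y)=\sum_{k\dashv i}|m_{ik}|y_k.
$$

*Then*

$$
\dot y_i=d_i\big[\alpha_i-\beta_i-y_i(1+c_i\alpha_i+\beta_i)\big] \tag{4}
$$

*is a system of the form (1). At $u=1$ it has the steady state $y=0$, with sensitivity matrix $M$.*

*Proof.* Take $T_i=1+1/c_i$, $A_i=d_ic_i\big(\frac1{1+c_i}+\alpha_i\big)$ and $B_i=d_i\big(\frac1{1+c_i}+\beta_i\big)$. The condition on $c_i$ makes $a_i$ and $b_i$ positive. Substitution in (1) gives (4), and linearizing at $y=0$ gives $M$. ∎

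### B. Signs of principal minors

**Definition II.2.** A **push-pull loop** (PPL) with **hub** $w$ consists of two edges $p\to w$ and $q\dashv w$, a positive path from $w$ to $p$, and a negative path from $w$ to $q$. We require that the two paths never meet again after separating, so that their union is a tree rooted at $w$.

A PPL is a strongly connected union of two PFBLs. It has at least three species and four edges. One example is $w\to p\to w$ together with $w\dashv q\dashv w$.

Let $\xi$ solve (2), with any value of $\xi_0$. Call an edge $(k,i)$ **supporting** if $m_{ik}\xi_k\xi_i>0$. A path of supporting edges from $k$ to $i$ has the sign of $\xi_k\xi_i$.

**Lemma II.3.** *Let $M$ be admissible and $\xi_i\neq0$. Then $i$ is reachable along supporting edges either from $0$, or from a PPL made of supporting edges.*

*Proof.* In the graph of supporting edges, take a strongly connected component $K$ that reaches $i$ and has no incoming edge. Suppose $K\ne\{0\}$, and choose $w\in K$ with $|\xi_w|$ maximal. Then $\xi_w\neq0$. Dropping the nonsupporting terms from (2) gives

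$$
|\xi_w|\le|\xi_w|\sum_{(k,w)\text{ supporting}}|m_{wk}|.
$$

By admissibility, there must be supporting edges of both signs, $p\to w$ and $q\dashv w$. Both $p$ and $q$ lie in $K$. In a spanning tree of $K$ directed away from $w$, the path to $p$ has the sign of $\xi_w\xi_p>0$, and the path to $q$ has the sign of $\xi_w\xi_q<0$. ∎

**Lemma II.4.** *If $G(\gamma)$ has no PPL, then $\Delta[\gamma]>0$ for every admissible $M$. If it has one, then $\Delta[\gamma]<0$ for some admissible $M$.*

*Proof.* If $\Delta[\gamma]\le0$, then $I-\tau M(\gamma)$ is singular for some $\tau\in(0,1]$. Apply Lemma II.3 in $G(\gamma)$ to a null vector, with $\xi_0=0$, to obtain a PPL. Conversely, let the entries on a PPL tend to $\pm1$ and all others tend to $0$. Its two cycles intersect and have weights tending to $1$, so $\Delta[\gamma]\to-1$. ∎

**Corollary II.5.** *The system (1) has several steady states for some parameters and some positive dose if and only if $G$ has a PPL.*

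*Proof.* If $x\ne x'$ are steady states at the same dose, then $\xi=\log x-\log x'$ solves (2) with $\xi_0=0$. Here $M$ is the average of the sensitivity matrix over the segment joining the two states in logarithmic coordinates. This average is admissible, so Lemma II.3 gives a PPL.

Conversely, Lemmas II.1 and II.4 give a steady state with $\Delta<0$. The negative of the vector field has Brouwer degree $1$ on the box, and index $-1$ at this state. Hence there is another steady state. ∎

## III. Steady state response of an activation-inhibition network

A **branch** is a smooth curve $x^*(u)$ of steady states with nonsingular Jacobian matrix, defined on an interval of positive doses. We call a system **globally stable** if it has a steady state that has a Hurwitz Jacobian matrix and attracts the whole box.

Acyclic networks are globally stable, since each equation is linear in its own variable, with coefficients that converge by induction. Global stability survives small perturbations and separation of time scales; see Lemma A.1 in the Appendix.

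**Definition III.1.** Species $j$ is **biphasic** if $dx_j^*/du$ takes both signs on some branch. It is **stable biphasic** if, in addition, the Jacobian matrix is Hurwitz along that branch. It is **globally stable biphasic** if the system is globally stable at every dose of that branch.

### A. Conditions for biphasic response

We first show that an IFFL is always sufficient.

**Lemma III.2.** *If $G$ has an IFFL from $0$ to $j$, then $j$ is globally stable biphasic for some parameters.*

*Proof.* Choose oppositely signed I/O paths $P,Q$ with the longest possible common initial segment. Let them separate at $k$, and let $l$ be the next node of $Q$ that lies on $P$. If $P[k,l]$ and $Q[k,l]$ had the same sign, substituting the latter into $P$ would lengthen the common segment. So they have opposite signs. For now, set $\kappa=0$ on all edges outside the acyclic graph $P\cup Q[k,l]$.

The steady state of a species with one regulator is a nonconstant Möbius function of that regulator, bounded on $[0,\infty)$. Thus the two regulators of $l$ are Möbius functions $f_1(x_k)$ and $f_2(x_k)$. At least one of the two segments, say the first, has an interior node, so $f_1$ has a finite negative pole. Rescaling the constant on the first edge of that segment moves this pole. We may therefore assume that $f_1$ and $f_2$ have different poles. Then $|f_1'/f_2'|$ is strictly monotonic, so it takes different values at two doses $0<u_1<u_2$.

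Set $a_l=b_l=1$, and give the two edges into $l$ the constants $\epsilon\kappa_1$ and $\epsilon\kappa_2$. Then

$$
\frac{d}{dx_k}\log\frac{A_l}{B_l}=\pm\epsilon\big(\kappa_1|f_1'|-\kappa_2|f_2'|\big)+O(\epsilon^2).
$$

For suitable $\kappa_2/\kappa_1$ and small $\epsilon$, this has opposite signs at $u_1$ and $u_2$. The same is then true of $dx_j^*/du$. Finally, give the omitted edges small positive constants. The two signs persist, and so does global stability on $[u_1,u_2]$, by Lemma A.1. ∎

To treat feedback, we single out a species $w$ with $\Delta[\hat w]\ne0$. Let $g$ and $h$ solve the equations (2) for $i\neq w$, with $(g_0,g_w)=(1,0)$ and $(h_0,h_w)=(0,1)$. Neither depends on row $w$ of $M$. Put

$$
\mu=\sum_km_{wk}g_k,\qquad \lambda=1-\sum_km_{wk}h_k.
$$

Then $\Delta=\lambda\,\Delta[\hat w]$. If $\lambda\ne0$, column $w$ of $(I-M([n]))^{-1}$ is $h/\lambda$, and

$$
\xi=g+(\mu/\lambda)\,h. \tag{5}
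$$

**Lemma III.3.** *Suppose $\lambda\ne0$, $\xi_j=0$ and $h_j\,\xi_w\,\alpha_w(\xi)\ne0$. Fix $c_i$ for $i\ne w$. Then, for all but at most one value of $c_w$, the response $x_j^*$ of (4) has a nondegenerate extremum at $u=1$.*

*Proof.* At $u=1$, the first derivative of the branch through $y=0$ is $\xi$. Differentiating the steady state equations twice gives $y_0''=0$ and

$$
y_i''=\sum_km_{ik}y_k''-2\xi_i\big(c_i\alpha_i(\xi)+\beta_i(\xi)\big).
$$

Hence $y_j''$ is an affine function of $c_w$ with slope $-2h_j\xi_w\alpha_w(\xi)/\lambda\ne0$. ∎

**Theorem III.4.** *Species $j$ is biphasic for some parameters if and only if at least one of the following holds.*

1. *$G$ has an IFFL from $0$ to $j$.*
2. *$G$ has a PPL that reaches $j$ and is vertex-disjoint from some I/O path.*

*If neither holds, then $dx_j^*/du$ vanishes nowhere on any branch.*

*Proof.* Suppose neither holds. The species that reach $j$ form a subsystem unaffected by the others, so we may discard the others. By Lemma II.4, all terms on the right of (3) are nonzero and have the same sign. Hence $\xi_j\ne0$.

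Condition 1 is sufficient by Lemma III.2. For condition 2, let the PPL have nodes $w,p,q$ as in Definition II.2, and let it be disjoint from the I/O path $P$.

We first choose the rows other than $w$. Give the entries on $P$ modulus $1/2$, the entries on the tree of the PPL modulus close to $1$, and the rest the value $0$. Then $g_j\ne0$, $h_j=0$, $h_p>2/3$ and $h_q<-2/3$.

There is a path from $w$ to $j$, so $h_j$ is a nonzero rational function of the entries. There is a path from $0$ to $w$, so the same holds for $g_k$ for some regulator $k$ of $w$. A small generic perturbation therefore makes these rows admissible and makes $h_j$ and $g_k$ nonzero. Define

$$
\zeta=-g_j/h_j,\qquad \xi=g+\zeta h.
$$

Then $\xi_j=0$ and $\xi_w=\zeta$. If the perturbation is small enough, $|\zeta|$ is so large that $\xi_p/\zeta>2/3$ and $\xi_q/\zeta<-2/3$.

It remains to choose row $w$ so that $\sum_km_{wk}\xi_k/\zeta=1$. On the open convex set of admissible rows, this linear form takes values near $0$ and values above $1$. The solutions thus form a nonempty open subset of an affine hyperplane that misses the origin. Both $\mu$ and $\alpha_w(\xi)$ are nonzero linear forms in row $w$, so some solution makes both of them nonzero. Then $\lambda=\mu/\zeta\neq0$, and Lemma III.3 applies. ∎

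### B. Conditions for stable biphasic response

In view of Lemma III.2, we now consider graphs in which no IFFL starts at $0$. All paths from $0$ to $i$ then have a common sign $\sigma_i$, with $\sigma_0=1$. Call a path or an edge from $k$ to $i$ **reversing** if its sign is $-\sigma_k\sigma_i$.

If the edge $(k,i)$ is reversing, every path from $0$ to $k$ passes through $i$. So a reversing edge closes a NFBL. On the other hand, a PFBL has no reversing edge. To see this, follow a path from $0$ until it first meets the loop, and continue around the loop. No edge before the closing one is reversing, and positivity of the loop settles the closing edge. In particular, a PPL has no reversing edge.

**Definition III.5.** Species $j$ is **opposed** if there are a PPL $S$ and a reversing path to $j$ that meets $S$ exactly in its first node.

Sufficiency will require a PPL tuned to the edge of instability, without creating any distant steady state. The next lemma provides this.

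**Lemma III.6.** *Let $S$ be a PPL with hub $w$. There is a matrix $M^0$, admissible for the graph whose only edges are those of $S$, that has $\lambda=0$ and the following property. For every $M$ that is admissible for $G$, is close enough to $M^0$, and has $\lambda>0$, there are constants $c_i,d_i$ for $i\ne w$ and an open interval of values of $c_w$ such that (4) is globally stable at $u=1$ for all small $d_w$.*

*Proof.* Let $\delta>0$ be small. Give the tree edges of $S$ modulus $m=1-2\delta$, and take $c_i=\delta$ and $d_i=1$ for $i\neq w$. Fix $u=1$ and hold $y_w=z$ constant. The steady state on the tree is

$$
y_i=\frac{h_iz}{1+\rho_iz},
$$

where $(h_w,\rho_w)=(1,0)$ and

$$
(h_i,\rho_i)=\begin{cases}(mh_k,\ \rho_k+\delta mh_k)&\text{for a tree edge }k\to i,\\ (-mh_k,\ \rho_k+mh_k)&\text{for a tree edge }k\dashv i.\end{cases}
$$

In either case, both $\rho_i$ and $\rho_i+h_i$ have the form $\rho_k+\tau h_k$ with $0\le\tau<1-\delta$. By induction, both lie in $[0,1-\delta)$ for $i\ne w$. Since $h_p\ge1-2n\delta$ and $-h_q\ge1-2n\delta$, it follows that

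$$
0\le\rho_p<2n\delta,\qquad \delta<1-\rho_q\le2n\delta.
$$

Put $\theta=1/(2n+1)$ and

$$
m^0_{wp}=\frac{\theta}{h_p},\qquad m^0_{wq}=\frac{1-\theta}{h_q},\qquad c^0=2n(1-\rho_q)-\rho_p\in(0,4n^2\delta].
$$

For small $\delta$ we have $\rho_q>\rho_p$, and row $w$ remains admissible when multiplied by $1+c^0$.

Substitute the steady state of the other species into the equation for $w$. The result is $\dot z=d_w\,zH(z)$, and for $c_w=c^0$,

$$
H(z)=\theta\,\frac{1-c^0z}{1+\rho_pz}+(1-\theta)\frac{1+z}{1+\rho_qz}-1=-\frac{(1-\theta)(1-\rho_q)(\rho_q-\rho_p)\,z^2}{(1+\rho_pz)(1+\rho_qz)}. \tag{6}
$$

The second equality uses $\theta(c^0+\rho_p)=(1-\theta)(1-\rho_q)$.

Now let $M$ be near $M^0$, and let $z\in[-1,2/c^0]$. By Lemma A.1, the subsystem of species other than $w$ is still globally stable. Its steady state is smooth in $(z,M)$, vanishes at $z=0$, and has derivative $h$ there. So the reduced equation is again $\dot z=d_wzH(z)$, with $H$ smooth in $(z,M,c_w)$ and $H(0)=-\lambda$.

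The derivative $H'(0)$ is affine in $c_w$, with slope $-\alpha_w(h)$ close to $-\theta$. Hence some $c_w$ near $c^0$ gives $H'(0)=0$. By comparison with (6), $H$ is concave on a fixed neighborhood of $0$, and negative outside that neighborhood. If $\lambda>0$, it follows that $H<0$ on the whole interval, which contains the range $[-1,1/c_w]$ of $y_w$. This inequality persists for nearby $c_w$. The reduced equation is thus globally stable, and Lemma A.1 completes the proof. ∎

**Theorem III.7.** *Suppose that no IFFL of $G$ starts at $0$.*

1. *Every opposed species is globally stable biphasic for some parameters.*
2. *Suppose also that no species on a PPL is opposed. If $j$ is not opposed, then $\sigma_j\,dx_j^*/du>0$ at every steady state with positive dose and Hurwitz Jacobian matrix, for all parameters.*

*Proof.* (1) Let $j$ be opposed by way of the PPL $S$ and the path $Q$, and take $M^0$ from Lemma III.6. For any matrix $M$, let $M_\tau$ be obtained by multiplying $m_{wp}$ and $m_{wq}$ by $\tau$. Fix $\eta>0$ so small that, for $|\tau-1|\le\eta$, the matrix $M^0_\tau$ satisfies the row bounds and lies within the neighborhood given by the lemma. For $M^0_\tau$ we have $\lambda=1-\tau$, and every $\Delta[\gamma]$ is one of

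$$
1,\qquad 1-\tau\theta,\qquad 1-\tau(1-\theta),\qquad 1-\tau.
$$

Add to $M^0$ small entries on $Q$. This gives $h_j$ the sign $-\sigma_w\sigma_j$. Then add much smaller entries on all remaining edges, keeping that sign, and call the resulting admissible matrix $M$. If the additions are small enough, Lemma III.6 covers every $M_\tau$ with $|\tau-1|\le\eta$ and $\lambda>0$, and moreover:

- every $\Delta[\gamma]$ is positive at $\tau=1-\eta$;
- $\lambda<0$ at $\tau=1+\eta$;
- $h_p>0>h_q$.

Minors that omit $w$ do not depend on $\tau$, so they stay positive. Applying (3) in the graph without $w$ gives $\sigma_kg_k\ge0$ for all $k$. Applying it with output $w$, where the left side is $\mu\,\Delta[\hat w]$, gives $\sigma_w\mu>0$ throughout $|\tau-1|\le\eta$.

At $\tau=1-\eta$, formula (3) gives $\sigma_j\xi_j>0$. As $\tau$ increases to the zero of the affine function $\lambda$, formula (5) gives $\sigma_j\xi_j\to-\infty$. So $\xi_j=0$ at some $\tau$ with $\lambda>0$.

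At this point $\xi_w=\mu/\lambda$ has sign $\sigma_w$. Since $\sigma_p=\sigma_w=-\sigma_q$, formula (5) shows that $\sigma_p\xi_p>0$ and $\sigma_q\xi_q>0$. Move $(m_{wp},m_{wq})$ slightly, keeping $m_{wp}\xi_p+m_{wq}\xi_q$ fixed. This preserves $\xi$ and the sign of $\lambda$, and changes $\alpha_w(\xi)$. So we may assume that $\alpha_w(\xi)\neq0$.

Choose $c_w$ in the interval of Lemma III.6, avoiding the exceptional value of Lemma III.3, and take $d_w$ small. Then $x_j^*$ has a nondegenerate extremum at $u=1$. The system is globally stable there, and hence at nearby doses.

(2) Let $M$ and $D$ belong to the given steady state. For $s\ge0$, multiply row $i$ of $M$ by $d_i/(d_i+s)$. The resulting matrix $M^s$ is admissible, and

$$
I-M^s([n])=(sI+D)^{-1}\big(sI-D(M([n])-I)\big)
$$

is nonsingular by the Hurwitz property. So the solution $\xi(s)$ of (2) with $\xi_0=1$ is continuous in $s$. For large $s$, all the minors $\Delta[\gamma]$ are positive, and (3) gives $\sigma_i\xi_i(s)>0$ for every $i$.

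Suppose the claim fails. Then there is a largest $s\geq0$ at which $\xi_j=0$ for some species $j$ that is not opposed. At this $s$ we have $\sigma_i\xi_i\ge0$ for every $i$ that is not opposed, and in particular on every PPL.

Take a path $P$ from $0$ to $j$, and let $v$ be the successor of the last node of $P$ at which $\xi\ne0$. The sum in row $v$ of (2) is zero and has a nonzero term. Hence $\sigma_vm_{vk}\xi_k<0$ for some $k$.

By Lemma II.3, there is a supporting path $Q$, possibly trivial, from some node $r$ to $k$. Here either $r=0$, or $r$ is the only node of $Q$ on a PPL $S$ made of supporting edges. In both cases $\xi_r$ has sign $\sigma_r$. Now $\xi$ is nonzero on $Q$ and on $S$, and is zero on $P[v,j]$. So $Q$, the edge $(k,v)$ and $P[v,j]$ together form a path, which in the second case meets $S$ only at $r$. Its sign is

$$
\operatorname{sgn}(\xi_r\xi_k)\cdot\operatorname{sgn}(m_{vk})\cdot\sigma_v\sigma_j=-\sigma_r\sigma_j.
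$$

If $r=0$, this contradicts the definition of $\sigma_j$. Otherwise it shows that $j$ is opposed, which is again a contradiction. ∎

The second equivalence of the introduction now follows, with no hypothesis on the graph.

**Corollary III.8.** *For any $G$, the following are equivalent.*

1. *Some species is stable biphasic for some parameters.*
2. *Some species is globally stable biphasic for some parameters.*
3. *Either an IFFL starts at $0$, or none does and some species is opposed.*

*Proof.* Lemma III.2 and Theorem III.7(1) show that 3 implies 2, and 2 implies 1 by definition. If 3 fails, Theorem III.7(2) applies to every species, so 1 fails. ∎

**Corollary III.9.** *Let $G$ be IFFL-free, with no two vertex-disjoint PPLs. Then species $j$ is stable biphasic for some parameters if and only if it is opposed.*

*Proof.* The union of two intersecting PPLs is strongly connected and has no reversing edge. A reversing path from one to the other would therefore create an IFFL. Thus no species on a PPL is opposed, and both parts of Theorem III.7 apply. ∎

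## IV. Replacing IFFLs by feedback

A PPL held in check by a NFBL can make a species increase with its own inhibitor. We use this to build a relay whose graph is inhibitory, but whose output copies its input.

**Theorem IV.1.** *For every $G$ there is an IFFL-free graph $G'$, containing the species of $G$ and at most $6(n+1)$ others, with the following property. Given any parameters on $G$ and any $U,L,t_1,\epsilon>0$, there are parameters on $G'$ such that:*

1. *For every $L$-Lipschitz input $u\colon[0,t_1]\to[0,U]$, and all initial states that agree on the species of $G$, the concentrations of those species in the two networks differ by less than $\epsilon$ on $[0,t_1]$.*
2. *If the original network is globally stable for every $u\in[0,U]$, then so is the new one, and the dose responses of the species of $G$ differ by less than $\epsilon$ on $[0,U]$.*

*Proof.* *The graph.* For each node $k$ that inhibits some species, add a relay consisting of six species $e,z,r,v,r',v'$ and the edges

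$$
k\dashv e\dashv z,\qquad z\to v\to e,\qquad z\dashv r\dashv v,\qquad z\to v'\to z,\qquad z\dashv r'\dashv v'.
$$

Replace each original edge $k\dashv i$ by $e\dashv i$.

The graph $G'$ consists of a central piece, on the nodes of $G$ and the relay outputs $e$, together with the pieces $\{e,z,r,v\}$ and $\{z,r',v'\}$ of each relay. The pieces are glued at single nodes in the pattern of a tree. So two paths with common endpoints cross the same pieces between the same nodes, and it suffices to check each piece for IFFLs.

- In the central piece, a path is negative exactly when just one of its endpoints is a relay output.
- In $\{z,r',v'\}$, a path is negative exactly when one of its endpoints is $r'$.
- In $\{e,z,r,v\}$, paths with common endpoints can differ only by exchanging $z\to v$ with $z\dashv r\dashv v$, and both are positive.

Thus $G'$ is IFFL-free.

*The relay.* Fix $\omega>0$ with $\omega\sum_{k\dashv i}\kappa_{ik}<b_i$ for all $i$. The quantity $\pi=x_k+\omega$ ranges over a compact interval $\Pi\subset(0,\infty)$. Write

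$$
f_\delta(x;P,Q)=(\delta+P)(1-\delta x)-(\delta+Q)x, \tag{7}
$$

which has the form (1) with total amount $1/\delta$. As $\delta\to0$, its zero tends to $P/Q$ in $C^1$ on compact subsets of $\{P\ge0,\ Q>0\}$. Let

$$
\begin{aligned}
\dot r&=f_\delta(r;1,z), &\dot v&=f_\delta(v;z,r), &\dot e&=f_\delta(e;v,\pi),\\
\dot r'&=f_\delta(r';1,z), &\dot v'&=f_\delta(v';z,r'), &\dot z&=\nu f_\eta(z;v',e).
\end{aligned}
$$

We choose $\eta$, then $\delta$, then $\nu$.

With $z$ and $\pi$ held constant, the other five species form an acyclic network. As $\delta\to0$, its steady state satisfies $v,v'\to z^2$ and $e\to z^2/\pi$, in $C^1$ on compact subsets of $\{z>0\}\times\Pi$. So $f_\eta(z;v',e)$ tends to

$$
F(z)=\eta-(\eta+\eta^2)z+z^2-(\eta+1/\pi)z^3.
$$

As a function of $s=1/z$, the quotient $F/z^3$ has derivative $3\eta s^2-2(\eta+\eta^2)s+1$. This is positive when $\eta\le1/2$. Hence $F$ has exactly one positive zero, and $F'<0$ there. By the implicit function theorem, this zero tends to $\pi$ in $C^1(\Pi)$ as $\eta\to0$. So does the corresponding value of $z^2/\pi$. Fix a small $\eta$.

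We must also exclude zeros near $z=0$. Choose $z_0>0$ with $z_0^2<\omega$ and $\eta(1-\eta z_0)>(\eta+1)z_0$. The steady state of $e$ increases with $z$, so it is at most $1$ on $[0,z_0]$ for small $\delta$. Thus $f_\eta(z;v',e)>0$ on that interval. On $[z_0,1/\eta]$ we use the $C^1$ convergence to $F$.

For small $\delta$, the reduced equation for $z$ is therefore globally stable for every $\pi\in\Pi$. By Lemma A.1, so is the whole relay when $\nu$ is small. Its steady state output $e^*(x_k)$ is as close as we wish to $x_k+\omega$ in $C^1$.

*The full network.* Give each edge $e\dashv i$ the constant $\kappa_{ik}$ of the edge it replaces, and lower $b_i$ by $\omega\sum_{k\dashv i}\kappa_{ik}$. Setting every relay to its steady state then gives a system that is arbitrarily $C^1$-close to the original one and leaves the same box invariant. This system satisfies claim 1 by Gronwall's inequality, and claim 2 by Lemma A.1(1). Finally, multiply all relay rates by a large factor and apply Lemma A.1(2). ∎

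**Corollary IV.2.** *Every positive continuous function on $[0,U]$ is a uniform limit of dose responses of IFFL-free networks (1) that are globally stable for all $u\in[0,U]$.*

*Proof.* Let $\mathcal F$ be the set of positive functions on $[0,U]$ that are uniform limits of dose responses of acyclic networks. By (7), it contains $x=1+u$. Feeding separate networks into one more species of the form (7) shows that $\mathcal F$ is closed under positive linear combinations, reciprocals and quotients, and hence under products. So it contains every function

$$
\frac{1}{(1+x)^N}\sum_{k=0}^Nc_kx^k,\qquad c_k>0.
$$

These include the Bernstein polynomials, in the variable $x/(1+x)$, of all positive continuous functions on $[0,1]$. Thus $\mathcal F$ contains every positive continuous function on $[0,U]$. Now apply Theorem IV.1(2). ∎

## V. Application to immune T-cell activation

In the model of [1], [4], antigen binds to receptors, and the complexes $\mathsf C_0,\dots,\mathsf C_N$ of a kinetic proofreading chain regulate a downstream activation-inhibition network. The chain has a globally attracting steady state [13]. By [4], each $C_i^*$ is a fixed positive multiple of the total $C_T^*$. This total has positive derivative with respect to the total antigen, and it ranges over $(0,R_T)$, where $R_T$ is the total amount of receptor.

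Assume that all complexes acting on a given species act with the same sign. With the chain at steady state, the downstream network is then (1) with $u=C_T^*$. Rescaling the constants $\kappa_{i0}$ moves any compact interval of positive doses into $(0,R_T)$. So the criteria of Section III hold with antigen as the dose.

**Theorem V.1.** *An IFFL from the input to $j$ is necessary and sufficient for $j$ to be biphasic for some parameters, and also for $j$ to be stable biphasic for some parameters, in each of the following cases.*

1. *There are at most three species.*
2. *There are at most six edges, counting those from the input.*
3. *No species has both an activator and an inhibitor.*

*Proof.* Sufficiency is Lemma III.2. For necessity, we rule out condition 2 of Theorem III.4. That condition needs the species $j$ and at least three other species in a PPL. It needs at least four edges in the PPL, one entering it, one leaving it, and one on the disjoint I/O path. It also needs a hub, which has regulators of both kinds. ∎

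The networks enumerated in [1] have at most three downstream species and four regulatory edges, so they lie below both size thresholds. The following example shows that the thresholds are sharp.

**Example V.2.** Consider

$$
\begin{aligned}
\dot x_1&=(1+u)(1000-x_1)-1000(1+x_2)x_1,\\
\dot x_2&=\nu\big[(1+x_1+x_3)(100-x_2)-(1+x_4)x_2\big],\\
\dot x_3&=(1+x_2)(1000-x_3)-1000x_3,\\
\dot x_4&=(4000-x_4)-(1+x_2)x_4.
\end{aligned}
$$

The graph has four species and seven edges, and there is at most one path from any node to any other. Species $2,3,4$ form a PPL, and species $1$ is opposed. For small $\nu$, the system is globally stable at every $u\in[0,1000]$. At the doses $u\approx49,\ 284,\ 727$, the response is $x_1^*\approx16.4,\ 25.3,\ 22.9$. Appendix B verifies these claims.

The model selected in [1] has the downstream graph $\mathsf C\to\mathsf Y\to\mathsf P$, $\mathsf C\dashv\mathsf P$, where $\mathsf C$ is the signaling complex. The concentration of $\mathsf C$ lies in $[0,R_T]$ for every antigen. So Theorem IV.1 gives an IFFL-free network with eight species that reproduces the steady state predictions of this model to any accuracy, for all antigen doses and affinities at once.

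An experiment that intervenes inside the network can still detect the feedback mechanism.

**Theorem V.3.** *Suppose that all I/O paths have sign $\sigma$, and that $\sigma\,dx_j^*/du<0$ at a steady state $x^*$ with positive dose and Hurwitz Jacobian matrix. Then there is an I/O path $P$ with the following property. If the dose and the species on $P$ are held at their steady state values, the remaining species have more than one steady state, and the one inherited from $x^*$ is unstable.*

*Proof.* The Hurwitz property gives $\Delta>0$. By (3), some I/O path $P$ has $\Delta\big[[n]\setminus P\big]<0$. The Jacobian matrix of the remaining species therefore has a positive real eigenvalue. The degree argument in Corollary II.5 gives a second steady state. ∎

## VI. Discussion

In mass-action activation-inhibition networks, biphasic response has two sources, the IFFL and the PPL. The second needs at least four species, which accounts for its absence from a search over small networks. Once more species are allowed, it can imitate the first to any accuracy. An inference of an IFFL from input-output data therefore rests on a further assumption, such as a bound on the size of the network or on its rate constants. Our constructions use widely separated rates, and we make no claim about how often they occur in cells.

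One case remains open. For a prescribed output with no IFFL from the input to that output, Theorem III.7 decides stable biphasic response provided that no IFFL runs from the input to any other species, and that no species on a PPL is opposed. We have not obtained a necessary and sufficient condition without these two hypotheses. The results also do not cover cooperative kinetics, which violate the row bounds of Section II, or feedback onto the proofreading chain.

## Appendix

### A. Persistence of global stability

The following facts are standard [14], [15]. All systems are smooth, evolve in a compact forward-invariant box, and depend on an input $u$ in a compact interval.

**Lemma A.1.**

1. *Global stability for every constant $u$ persists under $C^1$-small perturbations that leave the box invariant, and the steady state moves only slightly.*
2. *Consider $\dot x=f(x,z,u)$, $\varepsilon\dot z=g(x,z,u)$. Suppose that the $z$-system is globally stable for every fixed $(x,u)$, with steady state $z^*(x,u)$. As $\varepsilon\to0$, $x(t)$ converges to the solution of the reduced system $\dot x=f(x,z^*(x,u),u)$. The convergence is uniform over bounded time intervals, initial states, and inputs with a given Lipschitz constant. If the reduced system is globally stable for every constant $u$, then so is the full system for all small $\varepsilon$.*

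*Proof.* (1) A quadratic Lyapunov function gives a neighborhood of the steady state that lies in the basin of the perturbed steady state, for every sufficiently small perturbation. By compactness, at some common time all unperturbed solutions lie in a smaller neighborhood. By continuous dependence, all perturbed solutions then lie in the larger one. Compactness of the input interval makes this uniform in $u$.

(2) The same argument shows that $z^*$ attracts its whole box exponentially, uniformly in $(x,u)$. The convergence statement is then Tikhonov's theorem [15, Theorem 11.1], whose estimates involve the input only through bounds on $u$ and $\dot u$. That theorem also gives $z-z^*(x,u)\to0$ uniformly after any fixed positive time.

For the last statement, the composite Lyapunov function in the proof of [15, Theorem 11.4] shows that the steady state is exponentially stable for small $\varepsilon$, with a basin containing a neighborhood that does not depend on $\varepsilon$. At some common time, all reduced solutions lie well inside that neighborhood. For small $\varepsilon$, all solutions of the full system therefore enter it. ∎

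Part (1) applies to all small changes of the parameters in (1), after each $x_i$ is divided by $T_i$. This includes turning on edges whose constants were zero.

### B. Details of Example V.2

Hold $x_2=z$ constant. The other species form an acyclic network, with steady state

$$
x_1=X(z)=\frac{1000(1+u)}{1+u+1000(1+z)},\qquad x_3=\frac{1000(1+z)}{1001+z},\qquad x_4=\frac{4000}{2+z}.
$$

For $z<100$, the reduced equation is $\dot z=\nu(100-z)(X-Y)$, where

$$
Y=W+\frac z{100-z}-1-x_3,\qquad W=K\Big(\frac{100}{100-z}-\frac2{2+z}\Big),\qquad K=\frac{4000}{102}.
$$

Its right side is positive at $z=0$ and has a negative limit at $z=100$. By Lemma A.1, it suffices to show that its derivative is negative at every zero. At a zero we have $Y=X\in(0,1000)$. Since $(1+z)X'=-X+X^2/1000$, we need

$$
E:=(1+z)Y'+Y-Y^2/1000>0.
$$

Note that $Y'\ge W'-1$ and $Y\ge W-2-z$. If $z\le6$ or $z\ge38$, then $W'>1$, so $E>0$. If $6<z<38$, then $Y<W(38)<62$, so $Y^2/1000<4$, and

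$$
E>K\Big(\frac{10100}{(100-z)^2}-\frac2{(2+z)^2}\Big)-2z-7>39\Big(1+\frac z{50}+\frac{3z^2}{10^4}\Big)-2z-8.3.
$$

The last expression decreases on $[6,38]$ and exceeds $1$ at $z=38$. This proves global stability.

Finally, the steady state curve is given by $x_1^*=Y(z)$ and $1+u=1000(1+z)Y/(1000-Y)$. The three points quoted in Example V.2 correspond to $z=2,\ 10,\ 30$.
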